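# Per-round limits of smoothed online classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and So (2023) proved that the nearest neighbor rule has a vanishing mistake rate against smoothed adversaries when the concept has a null boundary. Later work removed this boundary condition for time-averaged mistakes. We show that no learner can remove it for the probability of a mistake in a single round. We compute the asymptotic per-round risk of nearest neighbor exactly. We then prove, for smoothness $\sigma\le1/5$, that any learner which matches nearest neighbor on concepts with null boundary is no better, on all concepts at once, than nearest neighbor under one finer metric. On the flat torus, it is no better than Euclidean nearest neighbor on almost every translate of every concept.

## 1 Introduction

Let $(\mathcal X,\rho)$ be a separable metric space with an atomless Borel probability measure $\nu$. A *concept* is a Borel map $c:\mathcal X\to\{0,1\}$. In realizable smoothed online classification, a concept is fixed in advance, and in each round $t=1,2,\ldots$

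- the adversary picks a distribution $\mu_t$, depending on the earlier instances, and draws $x_t\sim\mu_t$,
- the learner sees $x_t$ and predicts $\hat y_t$,
- the learner is told $y_t=c(x_t)$.

The adversary is *$\sigma$-smoothed* if always $\mu_t\le\nu/\sigma$. More generally, it is *dominated* if for every $\varepsilon>0$ there is $\delta>0$ such that $\nu(A)<\delta$ always implies $\mu_t(A)<\varepsilon$. A *learner* is any measurable prediction strategy. It may be randomized, and it may know $\nu$ and $\sigma$. The nearest neighbor rule $\mathrm{NN}_\rho$ predicts the label of a closest earlier instance.

Dasgupta and So (2023) showed that the average loss of $\mathrm{NN}_\rho$ vanishes against dominated adversaries, under a condition on the boundary of $c$. A vanishing average still allows infinitely many rounds in which the learner is nearly certain to be wrong. Consistency in the classical sense of Cover and Hart (1967) rules this out, since it asks that the probability of a mistake in round $t$ tend to zero. We therefore study the *per-round risk* of a learner $\mathcal A$,
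$$R_\sigma(\mathcal A,c):=\sup_{\sigma\text{-smoothed adversaries}}\ \limsup_{t\to\infty}\ \Pr\big(\hat y_t\ne c(x_t)\big).$$
As we will see, the argument of Dasgupta and So gives $R_\sigma(\mathrm{NN}_\rho,c)=0$ under their boundary condition.

> **Question.** Can any learner extend this guarantee beyond the boundary condition?

### 1.1 A negative result: the fat Cantor set

Dasgupta and So name two concepts that their theorem does not cover: the fat Cantor set and the region enclosed by an Osgood curve. The first already separates the two notions of consistency.

**Example 1 (Failing on a fat Cantor set).** Let $\nu$ be uniform on $[0,1]$, and let $c=\mathbf 1_K$ for a closed, nowhere dense set $K$ of mass $1/2$. The uniform distributions on $K$ and $K^c$ are both $1/2$-smooth. After a long enough stretch of draws from $K^c$, most points of $K$ have their nearest neighbor in $K^c$. A single draw from $K$ is then misclassified with probability close to one. Repeating this gives $R_{1/2}(\mathrm{NN}_\rho,c)=1$. Yet the average loss vanishes against every dominated adversary (Dasgupta and So, 2024).

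This could be a defect of nearest neighbor alone. Another learner might take votes, forget old data, or ignore points that arrive at a negligible rate. It could also have $K$ built in, so no single concept is hard for all learners. Our main theorem says that building in countably many sets is the only improvement available.

### 1.2 The boundary condition

A *boundary point* of $c$ is a point arbitrarily close to points of the other class. As $\nu$ is atomless, the *boundary condition* of Dasgupta and So says that these points form a null set.

Call $\tilde c$ a *modification* of $c$ if the two agree almost everywhere. Passing to a modification does not affect the learning problem, so we use a notion of boundary that ignores null sets.

**Definition 2 (Essential boundary).** The *essential boundary* $\partial_\rho c$ is the set of points $x$ such that both classes of $c$ have positive mass in every ball around $x$.

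By Lemma 8 below, $\nu(\partial_\rho c)=0$ if and only if some modification of $c$ satisfies the boundary condition.

### 1.3 Main results

The mass of the essential boundary determines the risk of nearest neighbor.

**Theorem 3 (Risk of nearest neighbor).** For every $0<\sigma\le 1/2$ and every concept $c$,
$$R_\sigma(\mathrm{NN}_\rho,c)=\min\{1,\ \nu(\partial_\rho c)/\sigma\}.$$

A learner that improves on nearest neighbor must at least succeed where nearest neighbor does.

**Definition 4 (Competent learner).** A learner $\mathcal A$ is *$\sigma$-competent* if $R_\sigma(\mathcal A,c)=0$ for every concept $c$ that satisfies the boundary condition.

Call $\rho'$ a *refinement* of $\rho$ if it is a separable metric with $\rho'\ge\rho$ and with the same Borel sets. Our main result is the following lower bound.

**Theorem 5 (No learner beats all nearest neighbor rules).** Let $0<\sigma\le1/5$, and let $\mathcal A$ be $\sigma$-competent. There is a refinement $\rho'$ of $\rho$ such that, simultaneously for all concepts $c$,
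$$R_\sigma(\mathcal A,c)\ \ge\ \min\{1,\ \nu(\partial_{\rho'}c)/\sigma\}\ =\ R_\sigma(\mathrm{NN}_{\rho'},c).$$

In the language of decision theory, nearest neighbor rules form an essentially complete class among competent learners. The refinement accounts for whatever sets are built into $\mathcal A$. In Euclidean geometry, a random translation makes these sets useless.

**Theorem 6 (Optimality of Euclidean nearest neighbor).** Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, with its Euclidean metric $\rho$ and Lebesgue measure $\nu$. Let $0<\sigma\le1/5$, and let $\mathcal A$ be $\sigma$-competent. For every concept $c$ and almost every $\theta$, the translate $c_\theta:=c(\cdot-\theta)$ satisfies
$$R_\sigma(\mathcal A,c_\theta)\ \ge\ \min\{1,\ \nu(\partial_\rho c)/\sigma\}\ =\ R_\sigma(\mathrm{NN}_\rho,c_\theta).$$
If the predictions of $\mathcal A$ are unchanged when all instances are translated by the same vector, this holds for every $\theta$.

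Thus every competent learner has positive risk on almost every translate of any fat Cantor set or Osgood region. It also follows that no learner at all has zero risk on every closed set. Indeed, a concept satisfying the boundary condition agrees almost everywhere with the indicator of a closed set, so such a learner would be competent.

Dasgupta and So also give a sufficient condition for general deterministic learners. Under the zero-one loss, a measurable set $U$ is *locally learned* if, along every sequence of instances, either $U$ is visited finitely often or the learner's hypothesis is eventually correct on all of $U$. A learner is *online locally consistent* (OLC) for $c$ if countably many locally learned sets cover almost all of $\mathcal X$. For per-round consistency, this condition turns out to be necessary.

**Theorem 7 (Necessity of local consistency).** Let $\mathcal C$ be a class of concepts containing all those that satisfy the boundary condition. The following are equivalent.

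1. For some $0<\sigma\le1/5$, some learner has $R_\sigma(\mathcal A,c)=0$ for all $c\in\mathcal C$.
2. Some refinement $\rho'$ has $\nu(\partial_{\rho'}c)=0$ for all $c\in\mathcal C$.
3. Some learner is OLC for a modification of each $c\in\mathcal C$.
4. For some deterministic learner, the conditional probability of a mistake given the past tends to zero almost surely, for every $c\in\mathcal C$ and every dominated adversary.

Appendix A constructs an example showing that competence cannot be dropped from Theorem 5. We have not determined the best constant in place of $1/5$. Some restriction on $\sigma$ is needed, since $\sigma=1$ is the i.i.d. setting, where Euclidean nearest neighbor has zero risk on every concept (Devroye, Györfi and Lugosi, 1996).

### 1.4 Related works

The closest works are Dasgupta and So (2023) and its sequel (2024). The sequel proves time-averaged consistency of nearest neighbor for all measurable concepts on upper doubling spaces. Bhattacharjee, So and Dasgupta (2025) treat the $k_n$-nearest neighbor rule with noisy labels.

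The capped nearest neighbor rule of Blanchard (2022) has vanishing average loss on all measurable concepts, provided the first $T$ instances visit $o(T)$ cells of each countable measurable partition. Dominated adversaries have this property. So no lower bound like Theorem 5 can hold for the average loss. On the positive side, Kulkarni, Posner and Sandilya (2002) construct estimators that are consistent for arbitrary processes in totally bounded sets when the regression function is continuous.

Nearest neighbor rules are known to fail under certain non-dominated processes (Hanneke, 2021; Blanchard, 2022), under selective sampling (Dasgupta, 2012), and on i.i.d. data in infinite-dimensional spaces (Cérou and Guyader, 2006; Pestov, 2025). Those results concern particular rules, whereas ours apply to arbitrary learners, already on the circle. Work on smoothed and distributionally constrained adversaries (Haghtalab, Roughgarden and Shetty, 2020; Blanchard and Kpotufe, 2025; Blanchard, Shetty and Rakhlin, 2026) concerns cumulative regret. Gaps between averaged and per-round guarantees are familiar in ergodic forecasting (Ryabko, 1988) and reinforcement learning (Dann, Lattimore and Brunskill, 2017).

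Our proofs borrow several ideas. The upper bound in Theorem 3 is the mutually-labeling argument of Dasgupta and So. Lemma 12 starts with the Cantor–Bendixson argument. Lemma 14 is a probabilistic form of the locking sequences of Blum and Blum (1975). Theorem 6 uses the convolution proof of Steinhaus's theorem. Hiding rare, precisely placed instances among uninformative ones is a known device in smoothed lower bounds (see Blanchard, 2025).

## 2 Preliminaries

Write $d(c,c'):=\nu(c\ne c')$, which is a separable pseudometric on concepts. We let adversaries use private randomness. This adds no power, because an average of $\sigma$-smooth distributions is $\sigma$-smooth. Our adversaries never need to see the learner's predictions.

Fix a countable base of open balls whose spheres are null. Call a set *simple* if it lies in the algebra that these balls generate, and call its indicator a *simple concept*. There are countably many simple sets, and we fix an enumeration of them. They have three standard properties:

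- Simple concepts satisfy the boundary condition.
- Simple concepts are $d$-dense among all concepts.
- Any finitely many distinct points lie in disjoint simple sets of arbitrarily small mass.

We will use competence only on simple concepts.

**Lemma 8 (Essential and ordinary boundaries).** Every point of $\partial_\rho c$ is a boundary point of every modification of $c$. Some modification has a set of boundary points of mass exactly $\nu(\partial_\rho c)$.

*Proof.* The first claim is immediate. For the second, let $F_y$ be the support of $\nu$ restricted to $\{c=y\}$, so that $\partial_\rho c=F_0\cap F_1$. By separability, almost every $x$ lies in $F_{c(x)}$.

Let $\tilde c=c$ on $\partial_\rho c$, and elsewhere let $\tilde c(x)=\mathbf 1\{\rho(x,F_1)<\rho(x,F_0)\}$. If $x\in F_y\setminus F_{1-y}$, then $\tilde c=y$ on a neighborhood of $x$. So $\tilde c$ is a modification of $c$. Its boundary points lie in $\partial_\rho c$ or in the null set $(F_0\cup F_1)^c$. ∎

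### 2.1 Tame classes

We first describe small boundaries without reference to a metric. For a countable family $\mathcal B$ of Borel sets, let
$$\partial_{\mathcal B}c:=\mathcal X\setminus\bigcup\{B\in\mathcal B:\ c\text{ is almost everywhere constant on }B\}.$$
If $\mathcal B$ is a base for a metric, this is the essential boundary in that metric.

**Definition 9 (Tame class).** A class of concepts $\mathcal C$ is *$\gamma$-tame* if some countable family $\mathcal B$ has $\nu(\partial_{\mathcal B}c)\le\gamma$ for all $c\in\mathcal C$.

Subclasses of $\gamma$-tame classes are $\gamma$-tame. So are countable unions, since enlarging $\mathcal B$ shrinks $\partial_{\mathcal B}c$.

**Lemma 10 (From families to metrics).** For every countable family $\mathcal B=\{B_1,B_2,\ldots\}$ of Borel sets, there is a refinement $\rho'$ with $\partial_{\rho'}c\subset\partial_{\mathcal B}c$ for all $c$.

*Proof.* Let
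$$\rho'(x,x'):=\rho(x,x')+\sum_n2^{-n}\,|\mathbf 1_{B_n}(x)-\mathbf 1_{B_n}(x')|.$$
This metric is separable, because the resulting space embeds in $\mathcal X\times\{0,1\}^{\mathbb N}$. Its balls are Borel for $\rho$, so the Borel sets are unchanged. Each $B_n$ is $\rho'$-open. Hence $B_n$ misses $\partial_{\rho'}c$ whenever $c$ is almost everywhere constant on it. ∎

### 2.2 Branching classes

A class that is not tame contains concepts that are very close to each other, but whose deviations from a reference concept together cover a large set.

**Definition 11 (Branching class).** Let $g$ be a concept, $S$ a simple set, and $\beta>0$. Finitely many concepts $c_1,\ldots,c_k$ form a *fan over $S$* if the set $D=\bigcup_j\{c_j\ne g\}$ satisfies
$$\nu(D\cap S)\ge\beta\qquad\text{and}\qquad\nu(S^c\setminus D)\ge1/4.$$
A nonempty class $\mathcal K$ is *$(g,S,\beta)$-branching* if every nonempty relatively $d$-open subset of $\mathcal K$ contains a fan over $S$.

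**Lemma 12 (Classes that are not tame branch).** Let $0<\beta<\gamma$ with $\beta\le1/5$. Suppose that $\mathcal C$ is not $\gamma$-tame, and that $d(c,g)\le0.01$ for all $c\in\mathcal C$. Then $\mathcal C$ contains a $(g,S,\beta)$-branching class for some simple set $S$.

*Proof.* Remove from $\mathcal C$ all of its relatively open $\gamma$-tame subsets. By separability, the removed part is a countable union of such subsets, so it is $\gamma$-tame. Therefore the remainder $\mathcal K_0$ is nonempty.

Below, $O$ and $O'$ denote nonempty relatively open subsets of $\mathcal K_0$. No such $O$ is $\gamma$-tame. Otherwise, writing $O=U\cap\mathcal K_0$ with $U$ open in $\mathcal C$, the set $U$ would be $\gamma$-tame and would have been removed.

Among all countable unions of sets $\{c\ne g\}$ with $c\in O$, let $N(O)$ be one of largest mass. Every $c\in O$ equals $g$ almost everywhere outside $N(O)$. So every $c\in O$ is almost everywhere constant on each of the two sets $\{g=y\}\setminus N(O)$. As $O$ is not $\gamma$-tame,
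$$\nu(N(O))>\gamma.$$
Also, $O'\subset O$ implies $N(O')\subset N(O)$ up to a null set.

*Case 1: some $O$ has $\nu(N(O))\le1/2$.* Choose a simple set $S$ with $\nu(S\,\triangle\, N(O))<\min\{\gamma-\beta,1/4\}$. For every $O'\subset O$, we have
$$\nu(N(O')\cap S)>\beta\qquad\text{and}\qquad\nu(S^c\setminus N(O'))\ge1-\nu(S\cup N(O))\ge1/4.$$
A large enough finite part of the union defining $N(O')$ then gives a fan over $S$. So $O$ is branching.

*Case 2: every $O$ has $\nu(N(O))>1/2$.* Partition $\mathcal X$ into simple sets $S_0,S_1$, each of mass at least $0.49$. Given $O$, add the sets defining $N(O)$ one at a time, until their union $D$ first has mass at least $0.4$. Each of these sets has mass at most $0.01$, so $\nu(D)\le0.41$. If $S_i$ holds at least half the mass of $D$, then
$$\nu(D\cap S_i)\ge0.2\ge\beta\qquad\text{and}\qquad\nu(S_{1-i}\setminus D)\ge0.49-0.205\ge1/4.$$
So every $O$ contains a fan over $S_0$ or a fan over $S_1$.

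If every $O$ contains a fan over $S_0$, then $\mathcal K_0$ is branching. Otherwise some $O$ contains no fan over $S_0$. Then every $O'\subset O$ contains a fan over $S_1$, and $O$ is branching. ∎

**Proof sketch of Theorem 5.** Suppose that a learner succeeds on a branching class. Iterating fans gives a tree of concepts. We walk down the tree at random, and at each step we show the learner at most one point of $S$ at which the new concept deviates from $g$. These *probes* are hidden at random times among many points of $S^c$ labeled by $g$.

The resulting stream has two readings. If we condition on the times, each probe is spread over a whole fan. The stream then comes from a smoothed adversary for the concept that flips $g$ on all of $S$, so a competent learner must come to predict $1-g$ there.

If we condition on the path instead, each probe lies in a tiny set but is spread over many rounds. The stream then comes from a smoothed adversary for a concept of the class. For this concept, $1-g$ is wrong on nearly all of $S$. The learner cannot satisfy both readings.

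## 3 Competent learners succeed only on tame classes

**Theorem 13 (Tameness of learned classes).** Let $0<\sigma\le1/5$, and let $\mathcal A$ be $\sigma$-competent. For all $0<r<1$ and $\gamma>r\sigma$, the class
$$\mathcal L_r:=\{c:\ R_\sigma(\mathcal A,c)<r\}$$
is $\gamma$-tame.

We first turn the asymptotic bound defining $\mathcal L_r$ into one that holds from a fixed round onward. An *opening* of length $m\ge0$ is the law of the first $m$ instances of some $\sigma$-smoothed adversary.

**Lemma 14 (Locking openings).** Every $c\in\mathcal L_r$ has an opening $Q_c$, of some length $m_c$, with the following property. Against every $\sigma$-smoothed adversary that begins with $Q_c$,
$$\Pr\big(\hat y_t\ne c(x_t)\big)\le r\qquad\text{for all }t>m_c.$$

*Proof.* Otherwise, every opening extends to a longer one whose last round has mistake probability above $r$. An infinite chain of such extensions specifies a $\sigma$-smooth conditional distribution for every round. This adversary shows that $R_\sigma(\mathcal A,c)\ge r$, a contradiction. ∎

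**Proof of Theorem 13.** Suppose that $\mathcal L_r$ is not $\gamma$-tame. Choose $p\in(r,1)$ with $\beta:=p\sigma<\gamma$. Then choose $0<\eta\le0.01$ with
$$p-2\eta/\sigma-3\eta>r.\tag{1}$$

*Step 1: a branching class with nearly equal openings.* Let $\bar Q_c$ be the law of the opening $Q_c$ together with its labels under $c$. It has a density with respect to the $m_c$-fold product of $\nu\otimes(\text{counting measure})$, and the corresponding $L^1$ space is separable. So $\mathcal L_r$ is a countable union of classes, on each of which:

- the length $m_c$ is a constant $m$,
- any two laws $\bar Q_c,\bar Q_{c'}$ are within $\eta$ in total variation,
- there is a simple concept $g$ with $d(c,g)\le\eta$ for all members $c$.

One of these classes is not $\gamma$-tame. By Lemma 12, it contains a $(g,S,\beta)$-branching class $\mathcal K$.

*Step 2: the tree.* We build an infinite, finitely branching tree whose nodes $v$ carry concepts $c_v\in\mathcal K$, together with times $T_0<T_1<\cdots$. The root $\varnothing$ carries any member of $\mathcal K$, and $T_0:=m$.

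Suppose that the nodes of depth $n-1$ and the time $T_{n-1}$ have been defined. Let
$$\delta_n:=\frac{\eta\,\sigma\,2^{-n}}{1+T_{n-1}}.$$
For each node $v$ of depth $n-1$, take a fan over $S$ in $\mathcal K$ whose members are within $\delta_n$ of $c_v$. Let $D_v$ be the set where some member differs from $g$. Partition $D_v\cap S$ according to the first member that differs from $g$.

Each piece of positive mass gives a child $w$ of $v$. We write $G_w$ for that piece and $c_w$ for the corresponding member of the fan. Define
$$E_v:=\bigcup_{w\text{ child of }v}G_w,\qquad P_v:=S^c\setminus\big(D_v\cup\{c_v\ne g\}\big).$$
For every child $w$ of $v$, we have $d(c_v,c_w)\le\delta_n$ and
$$E_v\subset S,\qquad\nu(E_v)\ge\beta,\qquad c_w=1-g\ \text{ on }G_w,\tag{2}$$
$$P_v\subset S^c,\qquad\nu(P_v)\ge\tfrac14-\eta,\qquad c_v=c_w=g\ \text{ on }P_v.\tag{3}$$
There are finitely many nodes $w$ of depth $n$. Choose an integer $L_n$ such that all of them satisfy
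$$L_n\ge\frac{p}{(1-p)\,\nu(G_w)}.\tag{4}$$
Set $T_n:=T_{n-1}+L_n$, and call the rounds $T_{n-1}+1,\ldots,T_n$ *epoch $n$*.

*Step 3: the stream.* Draw the following ingredients independently.

- A labeled opening from $\bar Q_{c_\varnothing}$, which fills rounds $1,\ldots,m$. Let $Z$ be the first simple set of mass at most $\eta$ that contains $x_1,\ldots,x_m$.
- A path from the root $v_0=\varnothing$. Given $v_{n-1}$, draw $u_n\sim\nu(\cdot\mid E_{v_{n-1}})$, and let $v_n$ be the child with $u_n\in G_{v_n}$.
- For each $n$, a uniformly random round $\tau_n$ of epoch $n$, and a coin $\xi_n\sim\mathrm{Bernoulli}(p)$.

Round $t$ of epoch $n$ is a *probe* if $t=\tau_n$, $\xi_n=1$ and $u_n\notin Z$. In that case, $x_t:=u_n$ and $y_t:=1-g(x_t)$. Otherwise the round is a *filler*: $x_t$ is a fresh draw from $\nu(\cdot\mid P_{v_{n-1}}\setminus Z)$, and $y_t:=g(x_t)$. We run $\mathcal A$ on this labeled stream.

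By (3), $\nu(P_v\setminus Z)\ge1/4-2\eta\ge\sigma$, so every filler distribution is $\sigma$-smooth. Probes lie in $S$ and fillers lie in $S^c$. To verify that a round is $\sigma$-smooth, it therefore suffices to show, for every Borel set $A$, that the conditional probability of a probe landing in $A$ is at most $\nu(A)/\sigma$.

*Step 4: conditioning on the times.* Fix the whole sequence $\tau=(\tau_n)_n$. In epoch $n$, only round $\tau_n$ can be a probe. Given the earlier instances and $v_0,\ldots,v_{n-1}$, the probability that this round is a probe landing in $A$ is at most
$$p\cdot\frac{\nu(A)}{\nu(E_{v_{n-1}})}\le\frac{p\,\nu(A)}{\beta}=\frac{\nu(A)}\sigma.\tag{5}$$
So for each fixed $\tau$, the instances come from a $\sigma$-smoothed adversary.

Let $h$ be the first simple concept that agrees with $c_\varnothing$ at $x_1,\ldots,x_m$, equals $1-g$ on $S\setminus Z$, and equals $g$ on $S^c\setminus Z$. It exists because $g$, $S$ and $Z$ are simple and simple sets separate points. Every label in the stream satisfies $y_t=h(x_t)$.

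For a fixed simple concept $h_0$, the quantity $\Pr(\hat y_t\ne y_t,\ h=h_0\mid\tau)$ is at most the probability that $\mathcal A$ errs in round $t$ when learning $h_0$ against this adversary. By competence, it tends to zero. It is also at most $\Pr(h=h_0)$, so we may sum over the countably many $h_0$ by dominated convergence. This gives
$$\Pr(\hat y_t\ne y_t\mid\tau)\to0\qquad\text{for every }\tau.$$
Taking $t=\tau_n$ and averaging over $\tau$, bounded convergence yields $\Pr(\hat y_{\tau_n}\ne y_{\tau_n})\to0$. We can therefore fix an epoch $n$, and a round $t$ in it, such that
$$\Pr(\hat y_t\ne y_t\mid\tau_n=t)\le\eta.\tag{6}$$

The sets $Z$ and $\{c_{v_{n-1}}\ne g\}$ each have mass at most $\eta$. So, given $\tau_n=t$, round $t$ is a probe with $c_{v_{n-1}}(x_t)=g(x_t)$ with probability at least
$$p\,(1-2\eta/\beta)=p-2\eta/\sigma.$$
On this event, $y_t\ne c_{v_{n-1}}(x_t)$. Combining this with (6) and averaging over $v_{n-1}$, we find a node $v$ of depth $n-1$ with
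$$\Pr\big(\hat y_t\ne c_v(x_t)\ \big|\ \tau_n=t,\ v_{n-1}=v\big)\ \ge\ p-2\eta/\sigma-\eta.\tag{7}$$

*Step 5: conditioning on the path.* From now on, condition on $\tau_n=t$ and $v_{n-1}=v$. This fixes $v_0,\ldots,v_{n-1}$. It does not change the law of the opening, the coins, or $\tau_1,\ldots,\tau_{n-1}$. The points $u_1,\ldots,u_n$ become independent, with $u_k\sim\nu(\cdot\mid G_{v_k})$ for $k<n$ and $u_n\sim\nu(\cdot\mid E_v)$.

We claim that, for every value of the opening, each of the rounds $m+1,\ldots,t$ is $\sigma$-smooth given the earlier instances. In epoch $n$, the rounds before $t$ are fillers, and (5) applies to round $t$.

Now consider a round in an epoch $k<n$. Given the opening, the epochs are independent. The fillers of epoch $k$ are i.i.d. and independent of $(\tau_k,\xi_k,u_k)$. So the earlier instances matter only through whether this epoch has already had a probe. If it has, the present round is a filler. The event that it has not has probability at least $1-p$. Given that event, the probability that the present round is a probe landing in $A$ is at most
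$$\frac1{1-p}\cdot\frac p{L_k}\cdot\frac{\nu(A)}{\nu(G_{v_k})}\le\nu(A),$$
by (4). This proves the claim.

*Step 6: the contradiction.* We make two changes to the conditioned stream.

First, draw the labeled opening from $\bar Q_{c_v}$ in place of $\bar Q_{c_\varnothing}$, and continue from it by the same rule as before. By Step 1, this changes the probability in (7) by at most $\eta$. By Step 5, the instances $x_1,\ldots,x_t$ now come from a $\sigma$-smoothed adversary that begins with $Q_{c_v}$.

Second, relabel rounds $m+1,\ldots,t-1$ by $c_v$. By (2) and (3), the labels in an epoch $k<n$ agree with $c_{v_k}$, and those in epoch $n$ before round $t$ already agree with $c_v$. So a label changes only if, for some $1\le i\le n-2$, one of the first $T_i$ instances lies in $\{c_{v_i}\ne c_{v_{i+1}}\}$. By smoothness, this has probability at most
$$\sum_{i\ge1}T_i\,\delta_{i+1}/\sigma\le\eta.$$

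After these changes, $\mathcal A$ is learning $c_v$ against a $\sigma$-smoothed adversary that begins with the locking opening $Q_{c_v}$. It errs in round $t>m$ with probability at least $p-2\eta/\sigma-3\eta$. By (1), this exceeds $r$, which contradicts Lemma 14. ∎

**Proof of Theorem 5.** For each pair of rationals $r\in(0,1)$ and $\gamma>r\sigma$, Theorem 13 gives a countable family witnessing that $\mathcal L_r$ is $\gamma$-tame. Let $\mathcal B$ be the union of these families, and let $\rho'$ be the refinement from Lemma 10.

If $R_\sigma(\mathcal A,c)=1$, the inequality is trivial. Otherwise, $\nu(\partial_{\rho'}c)\le\gamma$ for every such pair with $r>R_\sigma(\mathcal A,c)$. Hence $\nu(\partial_{\rho'}c)\le\sigma R_\sigma(\mathcal A,c)$. The stated equality is Theorem 3 applied to $\rho'$, which we prove next. ∎

## 4 Per-round risk of nearest neighbor

**Proof of Theorem 3.** Write $\beta:=\nu(\partial_\rho c)$.

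*Upper bound.* By Lemma 8, we may assume that the boundary points of $c$ have mass $\beta$. Every other point is the center of an open ball on which nearest neighbor makes at most one mistake, along any sequence of instances (Dasgupta and So, 2023, Lemmas 11 and 12).

Given $\varepsilon>0$, separability gives a finite union $V$ of such balls with $\nu(V^c)\le\beta+\varepsilon$. The series $\sum_t\Pr(\hat y_t\ne y_t,\ x_t\in V)$ is at most the number of balls, so its terms tend to zero. Since $\Pr(x_t\notin V)\le(\beta+\varepsilon)/\sigma$ and $\varepsilon$ is arbitrary, the risk is at most $\beta/\sigma$.

*Lower bound.* Assume $\beta>0$, and fix $0<b<\min\{\beta,\sigma\}$. As $\nu$ is atomless and regular, there are closed sets $W_y\subset\partial_\rho c\cap\{c=y\}$ whose union $W$ satisfies $b<\nu(W)<\sigma$. Choose disjoint open sets $U_y\supset W_y$ with $\nu(U_0\cup U_1)<\sigma$. Let
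$$H:=(U_0\cap\{c=0\})\cup(U_1\cap\{c=1\}).$$
The adversary uses two distributions. The *training* distribution is $\nu(\cdot\mid H^c)$, which is $\sigma$-smooth because $\nu(H^c)\ge1-\sigma\ge\sigma$. The *test* distribution is $\nu$ conditioned on a superset of $W$ of mass $\sigma$.

Start from any finite history, and keep drawing from the training distribution. Let $x\in W_y$ be a point that does not occur in the history. Some ball around $x$ lies in $U_y$ and contains no instance of the history. The training distribution gives this ball positive mass, since $x\in\partial_\rho c$, and it produces only the label $1-y$ there. So almost surely, nearest neighbor eventually misclassifies $x$ for as long as training continues.

By Fubini's theorem and bounded convergence, the expected mass of the misclassified part of $W$ tends to $\nu(W)$. After a long enough deterministic stretch of training, one draw from the test distribution is therefore a mistake with probability above $b/\sigma$. Repeating this forever gives risk at least $b/\sigma$. Now let $b$ increase to $\min\{\beta,\sigma\}$. ∎

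## 5 Translations and local consistency

**Proof of Theorem 6.** Let $\rho'$ be given by Theorem 5, and let $\mathcal B$ be a countable base for $\rho'$. Fix $B\in\mathcal B$ and a label $y$, and define
$$\Theta:=\{\theta:\ c_\theta=y\text{ almost everywhere on }B\},\qquad f(z):=\int_\Theta\mathbf 1_B(z+\theta)\,d\theta.$$
Translation is continuous in $L^1$, so $\Theta$ is closed and $f$ is continuous. By Fubini's theorem,
$$\int_{\{c\ne y\}}f(z)\,dz=\int_\Theta\nu\big(B\cap\{c_\theta\ne y\}\big)\,d\theta=0.$$
Thus $c=y$ almost everywhere on the open set $\{f>0\}$, and so this set misses $\partial_\rho c$. Applying Fubini's theorem again,
$$\int_\Theta\nu\big(B\cap(\partial_\rho c+\theta)\big)\,d\theta=\int_{\partial_\rho c}f(z)\,dz=0.$$

There are countably many pairs $(B,y)$. So for almost every $\theta$, each $B\in\mathcal B$ on which $c_\theta$ is almost everywhere constant meets $\partial_\rho c+\theta$ in a null set. For these $\theta$, we have $\nu(\partial_{\rho'}c_\theta)\ge\nu(\partial_\rho c)$, and Theorems 5 and 3 give the claim.

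Translates of $\sigma$-smoothed adversaries are $\sigma$-smoothed. So if the predictions of $\mathcal A$ are invariant under translations, then $R_\sigma(\mathcal A,c_\theta)$ does not depend on $\theta$. ∎

**Proof of Theorem 7.** (1)⇒(2). The learner in (1) is $\sigma$-competent, so Theorem 5 applies.

(2)⇒(3). By Lemma 8, each $c\in\mathcal C$ has a modification that satisfies the boundary condition for $\rho'$. On a separable metric space with a finite Borel measure, nearest neighbor is OLC for every concept satisfying the boundary condition (Dasgupta and So, 2023, Theorem 10). So we may take $\mathrm{NN}_{\rho'}$.

(3)⇒(4). A dominated adversary almost surely avoids any given null set, so we may replace $c$ by its modification. Let $A_t$ be the set on which the learner would err in round $t$. Given $\varepsilon>0$, domination lets us choose a finite union $V$ of locally learned sets such that always $\mu_t(V^c)<\varepsilon$.

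Along every sequence, the event $x_t\in A_t\cap V$ occurs only finitely often. By Lévy's conditional Borel–Cantelli lemma, $\sum_t\mu_t(A_t\cap V)<\infty$ almost surely. Hence $\limsup_t\mu_t(A_t)\le\varepsilon$ almost surely. Let $\varepsilon$ tend to zero along a sequence.

(4)⇒(1). Smoothed adversaries are dominated, and we may take expectations by bounded convergence. ∎

## Appendix A. On the competence condition

A learner that gives up on some concepts with null boundary can succeed on a class where every nearest neighbor rule fails.

**Proposition A.1 (Competence is needed).** On $[0,1)$ with Lebesgue measure, there are a class $\mathcal C$ and a learner $\mathcal A$ such that:

1. $R_\sigma(\mathcal A,c)=0$ for all $c\in\mathcal C$ and all $\sigma\in(0,1]$.
2. For every separable metric $\rho'$ with the usual Borel sets, some $c\in\mathcal C$ has $\nu(\partial_{\rho'}c)\ge3/4$.

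*Proof.* The only cell of level $0$ is $[0,1)$. Cut each cell of level $n-1$ into $4^{n+1}$ equal half-open cells of level $n$, indexed cyclically. Let $I_n(x)$ be the level-$n$ cell containing $x$, and let $a_n(x)\in\mathbb Z/4^{n+1}\mathbb Z$ be its index among its siblings.

Given a sequence $s=(s_n)_{n\ge1}$ of indices, look for the first $n$ with
$$a_n(x)-s_n\in\{0,1,\ldots,2^n-1\}.$$
Set $c_s(x):=0$ if this $n$ exists and $a_n(x)=s_n$. Set $c_s(x):=1$ otherwise. Let $\mathcal C$ consist of all the concepts $c_s$. The set $K_s$ of points for which no such $n$ exists has mass at least $1-\sum_n2^n/4^{n+1}=3/4$.

*Part 1.* Call a cell of level $n\ge1$ *active* if the past data satisfy three conditions:

- the cell contains an instance labeled $0$,
- it contains no instance labeled $1$,
- its next $2^n-1$ siblings contain no instance labeled $0$.

The learner predicts $0$ exactly on the union of the active cells. Each active cell of level $n$ is followed by $2^n-1$ inactive siblings. So the active cells of level $n$ always have total mass at most $2^{-n}$.

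Fix $s$ and an integer $N$. The set $\{c_s=0\}$ is a countable union of cells, and if such a cell has level $n$, then $c_s=1$ on its next $2^n-1$ siblings. Once such a cell is hit, it stays active forever, so at most one mistake occurs in it. Finitely many of these cells cover all of $\{c_s=0\}$ except for mass $2^{-N}$.

A mistake on an instance labeled $1$ occurs in an active cell, and that cell is never active again. So the number of these mistakes in active cells of level at most $N$ is bounded by the number of cells of those levels.

Thus, apart from a bounded number of mistakes, the learner errs only on a set of mass at most $2\cdot2^{-N}$ that is determined by the past. As in the proof of Theorem 3, the risk is at most $2^{1-N}/\sigma$. Let $N\to\infty$.

*Part 2.* Let $\mathcal B$ be a countable base for $\rho'$, and draw the indices $s_n$ independently and uniformly. Fix $B\in\mathcal B$. By martingale convergence, almost every $x\in B$ has $\nu(B\mid I_{n-1}(x))\ge3/4$ for all large $n$. Fix such an $x$.

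For large $n$, at most a quarter of the children of $I_{n-1}(x)$ meet $B$ in a null set. So with probability at least $1/2$, the children indexed $s_n$ and $s_n+1$ both meet $B$ in positive mass. By independence, this almost surely happens for some $n$. If $x\in K_s$, then $c_s$ equals $0$ on the first of these children and $1$ on the second. Hence, almost surely, either $x\notin K_s$ or $c_s$ is not almost everywhere constant on $B$.

By Fubini's theorem and the countability of $\mathcal B$, almost every $s$ has $K_s\subset\partial_{\mathcal B}c_s=\partial_{\rho'}c_s$ up to a null set. ∎

The class $\mathcal C$ and the class of concepts satisfying the boundary condition are each learnable with zero per-round risk. By Theorem 7, their union is not, for any $\sigma\le1/5$. This parallels the non-union theorem of inductive inference (Blum and Blum, 1975).
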